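\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\thesection}{\Roman{section}}

\title{\bf Optimal Online Prediction for Nonlinear Dynamical Systems\\ without Convexity or Bounded Outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how well a nonlinear stochastic system with $p$ unknown parameters can be predicted from one closed-loop trajectory when no excitation is assumed. Under two convexity-type inequalities on the loss, Zhang and Zhang proved that the regret $R_T$ is $o(T)$, and $O(\log T)$ if the outputs are bounded. We construct a predictor that needs only Lipschitz dependence on the parameter and satisfies, almost surely,
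\[
R_T\le p\sigma^2\log T+o\Big(\log T+\max_{t\le T}\|w_t\|^2\Big).
\]
Here $w_t$ is the noise and $\sigma^2$ is its largest directional variance, which the predictor does not know. Thus the classical logarithm law holds as an upper bound, with its exact constant, for all sub-Gaussian noise. We also show that no predictor can improve either term in the worst case. For noise with bounded conditional moments of order $\eta>2$, a nondecreasing rate $a_T$ can be guaranteed if and only if $\sum_T a_T^{-\eta/2}<\infty$. The upper bound extends to a class of nonlinear self-tuning regulators. The number of weights kept by the algorithm is polynomial in time but exponential in $p$.
\end{abstract}

\section{INTRODUCTION}

Controlled plants and recurrent networks are often described by state equations whose form is known and whose parameters are not. Their outputs must then be forecast while the parameters are being learned, from data that feedback may render both dependent and poorly informative. We study this problem for the system
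\begin{equation}\label{sys}
y_{t+1}=h(\theta^*,x_t,u_t)+w_{t+1},\qquad t\ge0,
\end{equation}
with output $y_t$, observed state $x_t$, input $u_t$, noise $w_t$ and unknown parameter $\theta^*\in\R^p$. The main case is $x_t=y_t$. Performance is measured by the regret $R_T$, the accumulated squared distance to the predictor that knows $\theta^*$. We write $\bar w_T=\max_{1\le t\le T}\|w_t\|$.

For linear systems, logarithmic bounds without persistent excitation (PE) go back to Lai and Wei \cite{lw} and Guo \cite{guo}. For smooth nonlinear systems, Lai and Zhu \cite{lz} obtained an exact logarithm law under a strong PE condition. Zhang and Zhang \cite{zz} removed PE by a projected Newton-type algorithm, assuming two convexity-type inequalities. Their main theorem gives $R_T=o(T)$, and $R_T=O(\log T)$ for bounded outputs, a condition that excludes additive Gaussian noise.

Several later works are close to ours. Monotone functions of linear dynamics are treated in \cite{zwz}. Under a weak convexity condition, the stochastic gradient method of Liu, Zheng, Liu and Guo \cite{lzlg} gives $R_T=o(\sqrt T\log^bT+\bar w_T^2)$, $b>1/2$, in the setting of \cite{zz}. Li \cite{li} assumes only Lipschitz dependence on $\theta$ and analyzes the nonlinear least squares regulator. For Gaussian noise its regret is $O(T^{p/(p+2)}\log^{2/(p+2)}T)$, and Li shows that this is sharp for that regulator. Li also proves a lower bound caused by noise peaks, again for that regulator only. In online learning, aggregation rules for unbounded square loss \cite{ger,kvb} can be run on a grid of parameters. Their bounds multiply $\log T$ by the squared peak of the data, which gives $\log^2T$ for Gaussian noise. These results leave open whether logarithmic regret is possible with unbounded outputs, and what the best rate is.

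Our predictor borrows several ideas from online learning. Choosing a forecast at which weighted bets cancel is defensive forecasting \cite{vts}. Weight factors that are linear in the payoff come from \cite{cms}, and mixing over gains from \cite{kv}. Counting large errors separately at each resolution is the idea behind horizon-free bounds for contextual search \cite{lps} and noiseless regression \cite{dmm}. The new step is a capped bet with a dead zone, for which one Lyapunov function controls both the rare large errors and the exact cost of the small ones, under noise of unknown size. The contributions are as follows.
\begin{itemize}
\item We prove $R_T\le p\sigma^2\log T+o(\log T+\bar w_T^2)$ almost surely, without convexity, differentiability, bounded outputs or excitation. The noise peak and the logarithm are added, not multiplied.
\item We prove lower bounds for every predictor, on systems that satisfy all assumptions of \cite{zz}. They identify exactly which rates those assumptions permit, and show that sub-Gaussian tails are the threshold for logarithmic regret.
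\item We obtain the same upper bound for minimum-variance control of nonlinearly parameterized minimum-phase systems.
\end{itemize}

\section{PROBLEM FORMULATION}

{\bf Notations.} The Euclidean norm is $\|\cdot\|$, the indicator function is $I(\cdot)$, $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$. For a positive sequence $L_t$ we write $\bar L_T=\max_{t\le T}L_t$ and $\bar L_\infty=\sup_tL_t$. Constants $C$, and those implicit in $O(\cdot)$, are finite and may depend on the sample path. They never depend on time or on the level $k$ introduced below.

In \eqref{sys}, $y_t\in\R^n$, the function $h$ is known, and the observations $(y_t,x_t,u_t)$ are adapted to a filtration $\{\F_t\}$. A predictor computes $\hat y_{t+1}$ from the observations up to time $t$. Put
\[
f_t(\theta)=h(\theta,x_t,u_t),\qquad \psi_t=f_t(\theta^*)-\hat y_{t+1},\qquad R_T=\sum_{t=0}^{T-1}\|\psi_t\|^2 .
\]

\begin{assumption}[Unknown parameter]\label{a1}
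$\theta^*\in\Theta=[-D,D]^p$ for a known $D>0$.
\end{assumption}

\begin{assumption}[Random noise]\label{a2}
$\E[w_{t+1}\mid\F_t]=0$, and $\sup_t\E[\|w_{t+1}\|^\eta\mid\F_t]<\infty$ a.s.\ for some $\eta>2$.
\end{assumption}

Let $\sigma_t^2$ be the largest eigenvalue of $\E[w_{t+1}w_{t+1}^\top\mid\F_t]$, and let $\sigma^2=\limsup_t\sigma_t^2$, which may be random.

\begin{assumption}[Model]\label{a3}
At time $t$, finite $\F_t$-measurable numbers $1\le H_t\le L_t$ are known such that
\[
\|f_t(\theta)-f_t(\theta')\|\le\min\Big\{H_t,\ L_t\frac{\|\theta-\theta'\|}{2D\sqrt p}\Big\},\qquad\theta,\theta'\in\Theta .
\]
\end{assumption}

Since $\Theta$ has diameter $2D\sqrt p$, one may always take $H_t=L_t$. A smaller $H_t$ is useful for saturated systems.

\begin{assumption}[Closed loop]\label{a4}
$\bar L_T^2=O(1+\bar w_T^2+R_T)$ a.s.
\end{assumption}

\begin{remark}
Assumptions \ref{a1} and \ref{a2} are those of \cite{zz}, with the ball replaced by a cube that contains it. That paper also requires the loss $\mathcal L_t(\theta)=\|f_t(\theta)-f_t(\theta^*)\|^2$ to satisfy
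\begin{equation}\label{conv}
\langle\theta-\theta^*,\nabla\mathcal L_t(\theta)\rangle\ge\max\big\{\alpha\|\nabla f_t(\theta)(\theta-\theta^*)\|^2,\ \beta^{-1}\mathcal L_t(\theta)\big\},
\end{equation}
where $\beta\ge1$, and $\alpha>0$ depends on the size of the data. We make no use of \eqref{conv}. The term $R_T$ in Assumption \ref{a4} allows prediction errors to be fed back into the plant. The following examples are verified in the Appendix.
\end{remark}

\begin{example}[Fixed stabilizing feedback]\label{ex1}
As in \cite{zz}, let $x_t=y_t$ and $u_t=\pi(x_t)+\epsilon_t$, with $\pi$ Lipschitz and $\epsilon_t$ bounded. Let $|h(\theta^*,x_t,u_t)|\le\rho|x_t|$ for some norm $|\cdot|$ and $\rho<1$. Let $\nabla_\theta h$ be continuous in $\theta$, and Lipschitz in $(x,u)$ uniformly on bounded parameter sets. Then Assumptions \ref{a3} and \ref{a4} hold. In particular, every system covered by \cite{zz} is covered here.
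\end{example}

\begin{example}[Saturated dynamics]\label{ex2}
Let $x_t=y_t$ and $\|u_t\|=O(1+\|x_t\|)$. Let $h$ be bounded, with
\begin{equation}\label{lip}
\|h(\theta,x,u)-h(\theta',x,u)\|\le c_1(1+\|x\|+\|u\|)\|\theta-\theta'\|,\qquad\theta,\theta'\in\Theta .
\end{equation}
Then Assumptions \ref{a3} and \ref{a4} hold with $H_t$ constant. This includes the sigmoid recurrent network of \cite{zz}, also with any fixed number of hidden ReLU layers.
\end{example}

\begin{example}[Self-tuning regulation]\label{ex3}
Let $y_t,u_t$ be scalar and $x_t=(y_t,\dots,y_{t-d},u_{t-1},\dots,u_{t-d})$. Suppose that \eqref{lip} holds, that $\partial_uh\ge c_2>0$, and that $|h(\theta,x,0)|\le c_1(1+\|x\|)$ on $\Theta$. Suppose also the minimum-phase condition
\[
u_{t-1}^2=O\Big(1+\sum_{l=1}^t\rho^{t-l}(y_l^2+w_l^2)\Big),\qquad 0<\rho<1 .
\]
This is the setting of \cite[Theorem 2]{li} under the invertibility condition of \cite[Remark 2]{li}. Given a known bounded reference $y_t^\circ$, the input can be chosen so that Algorithm \ref{alg} below predicts $\hat y_{t+1}=y^\circ_{t+1}$. Assumptions \ref{a3} and \ref{a4} then hold, and $R_T=\sum_{t=1}^T(y_t-y_t^\circ-w_t)^2$ is the tracking regret. No stabilizing controller has to be known.
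\end{example}

\section{MAIN RESULTS}

We give the algorithm, then its regret bounds, and then the lower bounds.

For $k\ge0$, divide $\Theta$ into $2^{pk}$ equal closed cubes, called the cubes of level $k$. Let $\lambda_1,\lambda_2,\dots$ enumerate the positive rationals. A \emph{test} is a pair $i=(Q,j)$, where $Q$ is a cube of some level $k$ and $j\ge1$. Each test maintains a ball containing $f_t(Q)$, and bets that the next output will deviate from the prediction toward this ball. The prediction is placed where the weighted bets cancel.

\begin{algorithm}[Multiscale adaptive predictor]\label{alg}
Give the test $i=(Q,j)$ of level $k$ the initial weight
\[
W_0(i)=\frac{2^{-pk-j}}{(k+1)(k+2)} .
\]
Write $Z_t=\sum_iW_t(i)$, so that $Z_0=1$. At each time $t\ge0$, proceed as follows.
\begin{enumerate}
\item Let $K_t$ be the least integer with $2^{K_t}\ge\bar L_t\sqrt{t+4}\log(t+4)$, and let $B_t=1/(8H_t\bar Z_t)$.
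\item For $i=(Q,j)$ of level $k$, let $m_t(i)$ be the value of $f_t$ at the center of the cube of level $k\wedge K_t$ that contains $Q$. For $z\in\R^n$ define
\begin{align*}
g_t(i,z)&=\big(\|m_t(i)-z\|-2^{-(k\wedge K_t)}L_t\big)_+,\\
b_t(i,z)&=\min\{\lambda_{j\wedge K_t}\,g_t(i,z),\ B_t\}\,\frac{m_t(i)-z}{\|m_t(i)-z\|},
\end{align*}
with $b_t(i,z)=0$ if $g_t(i,z)=0$.
\item Predict any $\F_t$-measurable solution $\hat y_{t+1}$ of
\begin{equation}\label{bal}
\sum_iW_t(i)\,b_t(i,\hat y_{t+1})=0 .
\end{equation}
\item Observe $y_{t+1}$. With $b=b_t(i,\hat y_{t+1})$, set $W_{t+1}(i)=W_t(i)G_{t+1}(i)$, where
\[
G_{t+1}(i)=\max\Big\{\frac12,\ 1+\langle b,y_{t+1}-\hat y_{t+1}\rangle-\tau(\|b\|)\Big\},\qquad\tau(s)=\frac{s^2}{\log(1/s)},\quad\tau(0)=0 .
\]
\end{enumerate}
\end{algorithm}

\begin{remark}\label{cost}
Since $K_t$ is nondecreasing, tests with the same truncated cube and the same $j\wedge K_t$ have made identical bets up to time $t$. They can be merged, so all sums have at most $2K_t2^{pK_t}$ terms. The left side of \eqref{bal} is the negative gradient of
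\[
z\mapsto\sum_iW_t(i)\int_0^{g_t(i,z)}\min\{\lambda_{j\wedge K_t}s,B_t\}\,ds .
\]
This function is convex, continuously differentiable and tends to infinity with $\|z\|$. Hence \eqref{bal} is solvable, and the minimizer of least norm is a measurable choice. Neither $\sigma$ nor $\eta$ is used. In the sub-Gaussian case of Theorem \ref{t2} there are $t^{p/2+o(1)}$ terms, so the algorithm is much more expensive than the recursions in \cite{zz,lzlg}.
\end{remark}

The first theorem places no restriction on the growth of the trajectory.

\begin{theorem}\label{t1}
Under Assumptions \ref{a1}--\ref{a3}, Algorithm \ref{alg} satisfies, almost surely as $T\to\infty$,
\begin{equation}\label{m1}
R_T\le p\sigma^2\log T+o\big(\log T+\bar L_T^2\big).
\end{equation}
Moreover, almost surely, for every $\varepsilon>0$,
\begin{equation}\label{m2}
R_T\le(p\sigma^2+\varepsilon)\log T+O(\Lambda_T),\qquad\Lambda_T=\bar H_T^2\log\frac{e\bar L_T}{\bar H_T}.
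\end{equation}
\end{theorem}

\begin{theorem}\label{t2}
Under Assumptions \ref{a1}--\ref{a4}, Algorithm \ref{alg} satisfies
\begin{equation}\label{m3}
R_T\le p\sigma^2\log T+o\big(\log T+\bar w_T^2\big),\quad a.s.
\end{equation}
Furthermore, the following statements hold almost surely.
\begin{enumerate}
\item[(i)] If $\sup_t\E[\exp(c\|w_{t+1}\|^2)\mid\F_t]<\infty$ a.s.\ for some $c>0$, then $\limsup_TR_T/\log T\le p\sigma^2$.
\item[(ii)] If $a_t\ge1$ is a nondecreasing deterministic sequence with $\sum_ta_t^{-\eta/2}<\infty$, then $R_T=o(a_T)$. For example, $R_T=o(T^{2/\eta}\log T)$.
\item[(iii)] If $H_t$ is bounded, then $R_T=O(\log T)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (ii) replaces the $o(T)$ bound of \cite[Theorem 1]{zz} by an explicit rate. For $\eta<4$ and weakly convex losses, this rate also follows from \cite{lzlg}. Parts (i) and (iii) give logarithmic regret with unbounded outputs. In Example \ref{ex1}, \eqref{m1} shows that $\|y_t\|^2=O(\log t)$ already suffices for the constant $p\sigma^2$. In Example \ref{ex3} with Gaussian noise, part (i) improves the polynomial rate of \cite{li} to a logarithmic one.
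\end{remark}

\begin{remark}
The predictor in \cite{zz} has the form $f_t(\hat\theta_t)$. To obtain this form, choose $\hat\theta_t\in\arg\min_{\theta\in\Theta}\|f_t(\theta)-\hat y_{t+1}\|$ measurably. The triangle inequality gives $\|f_t(\hat\theta_t)-f_t(\theta^*)\|\le2\|\psi_t\|$, so its regret is at most $4R_T$. If $f_t(\Theta)$ is convex, projection does not increase the error and the factor $4$ disappears. This is so for scalar outputs. It is also so for the three examples in \cite{zz}, where $f_t(\Theta)$ is a product of intervals.
\end{remark}

In the next theorem, the predictor may know the noise law and the input rule.

\begin{theorem}\label{t3}
Each of the following holds for a system that satisfies all assumptions of \cite{zz} for every $\theta^*\in[-\frac12,\frac12]^p$.
\begin{enumerate}
\item[(a)] Let $p\ge1$ and $\sigma>0$. There is a system with i.i.d.\ $N(0,\sigma^2I_p)$ noise such that, for every predictor and Lebesgue-almost every $\theta^*$,
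\[
\liminf_{T\to\infty}R_T/\log T\ge p\sigma^2,\quad a.s.
\]
\item[(b)] Let $v_t$ be independent centered scalar random variables with $\sup_t\E|v_t|^\eta<\infty$. Let $a_t>0$ be deterministic, with $\limsup_tv_t^2/a_{t+2}=\infty$ a.s. Let $v_t'$ be i.i.d.\ $N(0,1)$ and independent of $\{v_t\}$. There is a system with $p=1$, noise $w_t=(v_t,0,v'_t)$ and a causal $\{0,1\}$-valued input such that, for every predictor and Lebesgue-almost every $\theta^*$,
\[
\limsup_{T\to\infty}R_T/a_T=\infty,\quad a.s.
\]
\end{enumerate}
\end{theorem}

Part (a) is a form of Rissanen's bound \cite{ris}, and its likelihood ratio proof is classical (cf.\ \cite{daw}). We include it to show that the constant is right. Part (b) shows that the cost of noise peaks, found in \cite{li} for least squares, cannot be avoided by any method.

\begin{corollary}\label{cor}
Let $\eta>2$ and let $a_t\ge1$ be nondecreasing. The bound $R_T=O(a_T)$ a.s.\ can be guaranteed under the assumptions of \cite{zz} if and only if $\sum_ta_t^{-\eta/2}<\infty$. Moreover, let $v_t$ be i.i.d.\ and centered, with $\E|v_t|^\eta<\infty$ and $\E e^{cv_t^2}=\infty$ for all $c>0$. Then there is a system as in Theorem \ref{t3}(b) on which no predictor guarantees $R_T=O(\log T)$.
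\end{corollary}

\section{PROOF OF MAIN RESULTS}

Assumptions \ref{a1}--\ref{a3} are in force in the three lemmas below. Put
\[
q=\eta\wedge3,\qquad\mu_t=\E[\|w_{t+1}\|^q\mid\F_t],\qquad\mu=\sup_t\mu_t,\qquad r_t=2^{-K_t}L_t .
\]
Then $\mu<\infty$ a.s. By the choice of $K_t$, we have $K_t\to\infty$, $r_t\le1/2$ and $\sum_tr_t^2<\infty$.

Fix cubes $Q_k$ of level $k$ that contain $\theta^*$. For the test $i=(Q_k,j)$, abbreviate $g_t=g_t(i,\hat y_{t+1})$, $b_t=b_t(i,\hat y_{t+1})$ and $s_t=\|b_t\|$. By Assumption \ref{a3}, $f_t(\theta^*)$ lies within distance $r_{t,k}=\max\{2^{-k}L_t,r_t\}$ of $m_t(i)$. Writing $\psi_t=(m_t(i)-\hat y_{t+1})+(f_t(\theta^*)-m_t(i))$ therefore gives
\begin{equation}\label{geo}
\|\psi_t\|-2r_{t,k}\le g_t\le\|\psi_t\|,\qquad\langle b_t,\psi_t\rangle\ge s_tg_t .
\end{equation}
The total weight $Z_t$ serves as the stochastic Lyapunov function.

\begin{lemma}\label{l1}
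For all $t$, $\|\psi_t\|\le H_t$. Moreover, $\bar Z_\infty<\infty$ a.s.
\end{lemma}

\begin{proof}
If $\hat y_{t+1}$ is in the convex hull of the finitely many points $m_t(i)$, then $\|\psi_t\|\le H_t$ by Assumption \ref{a3}. Otherwise some vector has positive inner product with every $m_t(i)-\hat y_{t+1}$. All weights and gains are positive, so \eqref{bal} forces $g_t(i,\hat y_{t+1})=0$ for every $i$. Then \eqref{geo} with $k=K_t$ gives $\|\psi_t\|\le2r_t\le H_t$.

Now take any test, with bet $b$ and $s=\|b\|\le B_t\le1/8$. Put $X=\langle b,\psi_t+w_{t+1}\rangle-\tau(s)$. Since $|\langle b,\psi_t\rangle|\le1/8$ and $\tau(s)\le1/64$,
\[
G_{t+1}=1+X+(-X-\tfrac12)_+\le1+X+(s\|w_{t+1}\|-\tfrac14)_+\le1+X+16s^q\|w_{t+1}\|^q .
\]
Hence $\E[G_{t+1}\mid\F_t]\le1+\langle b,\psi_t\rangle+\gamma_t$, where
\[
\gamma_t=\max_{0\le s\le B_t}\{16\mu_ts^q-\tau(s)\}\ge0 .
\]
Multiply by $W_t(i)$ and sum. The inner products cancel by \eqref{bal}, so $\E[Z_{t+1}\mid\F_t]\le(1+\gamma_t)Z_t$. Thus $Z_t/\prod_{l<t}(1+\gamma_l)$ is a nonnegative supermartingale, and is a.s.\ bounded.

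On the event $\{\bar Z_\infty=\infty\}$ we have $B_t\to0$. Since $q>2$, we have $16\mu s^q\le\tau(s)$ for all small $s$, and so $\gamma_t=0$ for all large $t$. The product is then bounded, and hence so is $Z_t$, almost surely on this event. The event therefore has probability zero.
\end{proof}

For rational $\nu\in(0,1]$, we measure the growth of the weight of $(Q_k,j)$ by
\[
\Gamma_t=\Gamma_t(k,j,\nu)=\nu^{-1}\big(1-\E[G_{t+1}(Q_k,j)^{-\nu}\mid\F_t]\big).
\]
Let $\chi(s)=66/\log(1/s)+64\mu s^{q-2}$ and $\chi(0)=0$. This function is continuous and increasing on $[0,1/8]$.

\begin{lemma}\label{l2}
Almost surely, the following hold for all $j\ge1$ and all rational $\nu\in(0,1]$.
\begin{enumerate}
\item[(a)] For all $t,k\ge0$ and $\kappa\in[0,1]$, we have $\Gamma_t\ge-1$ and
\begin{equation}\label{step}
\Gamma_t\ge\kappa s_tg_t-s_t^2\Big[65\kappa^2g_t^2+\frac{1+\nu}2\sigma_t^2+\chi(s_t)\Big].
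\end{equation}
\item[(b)] There is $C=C(j,\nu)$ such that, for all $T\ge1$ and $k\ge0$,
\begin{equation}\label{bud}
\sum_{t<T}\Gamma_t\le pk\log2+C\log(k+2).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $\varphi(x)=\nu^{-1}(1-\max\{\frac12,1+x\}^{-\nu})$ is nondecreasing. It is at least $-1$ because $2^\nu\le1+\nu$, and so $\Gamma_t\ge-1$. We claim that
\begin{equation}\label{tay}
\varphi(x)\ge x-\frac{1+\nu}2x^2-16|x|^q,\qquad x\in\R .
\end{equation}
On $(-\frac12,\infty)$ we have $\varphi'''(x)=(1+\nu)(2+\nu)(1+x)^{-3-\nu}\in(0,96]$. The remainder after the quadratic Taylor polynomial is thus nonnegative for $x\ge0$, and at least $-16|x|^3\ge-16|x|^q$ on $[-\frac12,0]$. For $x<-\frac12$ the right side of \eqref{tay} is below $-2$. This proves the claim.

Let $\zeta=\kappa s_tg_t-\tau(s_t)$. By Lemma \ref{l1}, $s_tg_t\le B_tH_t\le1/8$, so $|\zeta|\le1$. By \eqref{geo} and monotonicity, $\Gamma_t\ge\E[\varphi(\zeta+\langle b_t,w_{t+1}\rangle)\mid\F_t]$. Using \eqref{tay} and $|x+x'|^q\le4(|x|^q+|x'|^q)$, we obtain
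\[
\Gamma_t\ge\zeta-65\zeta^2-\frac{1+\nu}2\sigma_t^2s_t^2-64\mu s_t^q .
\]
Since $\zeta^2\le\kappa^2s_t^2g_t^2+\tau(s_t)$, \eqref{step} follows.

(b) We have $\E[G_{t+1}^{-\nu}\mid\F_t]=1-\nu\Gamma_t\le e^{-\nu\Gamma_t}$. Therefore
\[
M_T(k)=\prod_{t<T}G_{t+1}(Q_k,j)^{-\nu}e^{\nu\Gamma_t}
\]
is a nonnegative supermartingale with $M_0(k)=1$. The sum $\sum_kM_T(k)/(k+2)^2$ is also a nonnegative supermartingale, and is a.s.\ bounded. Thus $M_T(k)\le C(k+2)^2$ for all $T$ and $k$. By Lemma \ref{l1},
\[
\prod_{t<T}G_{t+1}(Q_k,j)=\frac{W_T(Q_k,j)}{W_0(Q_k,j)}\le\bar Z_\infty2^{pk+j}(k+2)^2 .
\]
Taking logarithms in these two bounds gives \eqref{bud}. There are countably many pairs $(j,\nu)$, so one null set serves for all of them.
\end{proof}

Because Lemma \ref{l2} holds for all $(j,\nu)$ at once, we may choose them after fixing the sample path. We first choose a small gain and use every level $k$. This bounds the large errors with no factor $\log T$.

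\begin{lemma}\label{l3}
For $\delta>0$, let $E_T(\delta)=\sum_{t<T}\|\psi_t\|^2I(\|\psi_t\|>\delta/H_t)$. Almost surely, for every $\delta>0$,
\[
E_T(\delta)=O(\Lambda_T)\qquad\text{and}\qquad E_T(\delta)=o(\bar L_T^2)+O(1).
\]
\end{lemma}

\begin{proof}
Put $C_0=\sup_t\sigma_t^2+\chi(1/8)$. Take $\nu=1$ and $\kappa=1/20$ in \eqref{step}. Since $s_tg_t\le1/8$, we get $\Gamma_t\ge s_tg_t/40-C_0s_t^2$. Choose $j$ with $\lambda_j\le1/(80C_0)$, and $t_0$ with $K_{t_0}\ge j$. For $t\ge t_0$ we have $s_t=\min\{\lambda_jg_t,B_t\}$, and hence $\Gamma_t\ge s_tg_t/80$. For $t<t_0$ we use $\Gamma_t\ge-1$. Then \eqref{bud} shows that the test $(Q_k,j)$ satisfies
\begin{equation}\label{allk}
\sum_{t\ge t_0}s_tg_t\le C(k+1),\qquad k\ge0 .
\end{equation}

Let $\mathcal I=\{t\ge t_0:\|\psi_t\|>\max\{\delta/H_t,4r_t\}\}$. Since $\sum r_t^2<\infty$, times outside $\mathcal I$ contribute $O(1)$ to $E_T(\delta)$. If $t\in\mathcal I$ and $\|\psi_t\|>2^{2-k}L_t$, then \eqref{geo} gives
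\[
g_t\ge\frac{\|\psi_t\|}2,\qquad s_t\ge\frac1{H_t}\min\Big\{\frac{\lambda_j\delta}2,\frac1{8\bar Z_\infty}\Big\}.
\]
Given $\xi\in(0,1]$, apply \eqref{allk} with the least $k$ such that $2^{2-k}\le\xi$. With $C$ independent of $\xi$, this yields
\[
\sum_{t\in\mathcal I}\frac{\|\psi_t\|}{H_t}I(\|\psi_t\|>\xi L_t)\le C\log\frac e\xi .
\]
Integrating over $\xi\in(0,a)$, we obtain
\begin{equation}\label{int}
\sum_{t\in\mathcal I}\frac{\|\psi_t\|}{H_t}\min\Big\{a,\frac{\|\psi_t\|}{L_t}\Big\}\le Ca\log\frac ea,\qquad0<a\le1 .
\end{equation}

Take $a=\bar H_T/\bar L_T$. By Lemma \ref{l1}, each term with $t<T$ is at least $\|\psi_t\|^2/(\bar H_T\bar L_T)$. This proves the first bound.

Taking $a=1$ in \eqref{int} gives $\sum_{t\in\mathcal I}\|\psi_t\|^2/\bar L_t^2<\infty$. The second bound is immediate if $\bar L_\infty<\infty$, and follows from Kronecker's lemma otherwise.
\end{proof}

We next use the finest level, with a gain close to the inverse noise variance.

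\begin{proof}[Proof of Theorem \ref{t1}]
Fix a sample path on which the three lemmas hold. Take a rational $S>\sigma^2$, and $j$ with $\lambda_j=1/S$. Choose a rational $\nu\in(0,1]$, a number $0<\delta\le S/(8\bar Z_\infty)$ and a time $t_1$ such that $K_{t_1}\ge j$ and
\[
65\delta^2+\frac{1+\nu}2\sigma_t^2+\chi(\delta/S)\le\frac S2,\qquad t\ge t_1 .
\]
This is possible because $S>\limsup_t\sigma_t^2$. Given $T$, consider the test $(Q_k,j)$ with $k=K_T$. It has $r_{t,k}=r_t$ for all $t<T$.

Let $t_1\le t<T$. If $\|\psi_t\|\le\delta/H_t$, then $g_t\le\delta$ and $g_t/S\le B_t$. Hence $s_t=g_t/S$, and \eqref{step} with $\kappa=1$ gives $\Gamma_t\ge g_t^2/(2S)$. Otherwise, \eqref{step} with $\kappa=0$ gives $\Gamma_t\ge-C_0s_t^2\ge-C_0\|\psi_t\|^2/S^2$. As $g_t\le\|\psi_t\|$, in both cases
\[
g_t^2\le2S\,\Gamma_t+C\|\psi_t\|^2I(\|\psi_t\|>\delta/H_t).
\]
The times before $t_1$ contribute a constant, since $\Gamma_t\ge-1$. Summing and using \eqref{bud}, we get
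\[
\sum_{t<T}g_t^2\le2pSK_T\log2+C\log(K_T+2)+CE_T(\delta).
\]
By definition, $2K_T\log2=\log T+2\log\bar L_T+O(\log\log T)$. By \eqref{geo}, $\|\psi_t\|^2\le(1+\varepsilon)g_t^2+4(1+\varepsilon^{-1})r_t^2$ for every $\varepsilon>0$. Consequently,
\begin{equation}\label{fin}
R_T\le(1+\varepsilon)pS\log T+O\big(\log\log T+\log\bar L_T+E_T(\delta)\big).
\end{equation}
We have $\log\bar L_T=\log\bar H_T+\log(\bar L_T/\bar H_T)\le\Lambda_T$, and also $\log\bar L_T=o(\bar L_T^2)+O(1)$. Insert these bounds and Lemma \ref{l3} into \eqref{fin}. Since $\varepsilon>0$ and the rational $S>\sigma^2$ are arbitrary, \eqref{m1} and \eqref{m2} follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
By \eqref{m1} and Assumption \ref{a4},
\[
R_T\le p\sigma^2\log T+o(\log T+\bar w_T^2+R_T).
\]
Moving the term $o(R_T)$ to the left gives \eqref{m3}. This way of closing the loop is standard in adaptive control \cite{guo,lzlg}.

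In case (i), Markov's inequality shows that the conditional probabilities of $\{\|w_t\|^2>2c^{-1}\log t\}$ are summable. By Lemma \ref{l4}(a) in the Appendix, $\bar w_T^2=O(\log T)$, and \eqref{m3} gives the claim.

In case (ii), the same argument with $\eta$th moments gives $\bar w_T^2=O(a_T)$. Also $Ta_T^{-\eta/2}\le\sum_ta_t^{-\eta/2}$, so $\log T=o(a_T)$. Hence $R_T=o(a_T)$.

For (iii), the choice $a_T=T$ and Assumption \ref{a4} give $\bar L_T^2=O(T)$. Thus $\Lambda_T=O(\log T)$, and \eqref{m2} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Both systems below have $x_t=y_t$ and $y_0=0$. They are affine in $\theta$, so \eqref{conv} holds with $\alpha=2$ and $\beta=1$. Their parameter gradients are $1$-Lipschitz in $(x,u)$. They have $\pi=0$, a bounded exploration signal, and $\|h(\theta^*,x_t,u_t)\|\le\|x_t\|/2$. Thus the assumptions of \cite{zz} hold.

(a) Let $y_{t+1}=\operatorname{diag}(\theta)y_t+w_{t+1}$ in $\R^p$. Let $P_T^\theta$ be the density of $(y_1,\dots,y_T)$, and let $P_T=\int_\Theta P_T^\theta\,d\theta$ with $\Theta=[-\frac12,\frac12]^p$. Given a predictor, let $\hat P_T$ be the density under which $y_{t+1}$ is conditionally $N(\hat y_{t+1},\sigma^2I_p)$. Under the mixture law, $\hat P_T/P_T$ is a nonnegative martingale. By Fubini's theorem, it is a.s.\ bounded under almost every $\theta$. Fix such a $\theta$.

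For each coordinate $l$, put $V_l=\sum_{t<T}(y_t^{(l)})^2$ and $N_l=\sum_{t<T}y_t^{(l)}w_{t+1}^{(l)}$. The ergodic theorem gives $V_l/T\to\sigma^2/(1-\theta_l^2)$, and Lemma \ref{l4}(c) gives $N_l^2/V_l=O(\log\log T)$. Enlarging the domain of integration to $\R^p$, we find
\[
\frac{P_T}{P_T^\theta}\le\prod_{l=1}^p\Big(\frac{2\pi\sigma^2}{V_l}\Big)^{1/2}\exp\Big(\frac{N_l^2}{2\sigma^2V_l}\Big)=T^{-p/2+o(1)} .
\]
Since $\hat P_T/P_T$ is bounded, it follows that
\[
R_T+2\sum_{t<T}\langle\psi_t,w_{t+1}\rangle=2\sigma^2\log\frac{P_T^\theta}{\hat P_T}\ge(p\sigma^2-o(1))\log T .
\]
By Lemma \ref{l4}(b), the left side is $(1+o(1))R_T+O(1)$. This proves (a).

(b) Consider the system
\[
y^{(1)}_{t+1}=v_{t+1},\qquad y^{(2)}_{t+1}=\tfrac12u_ty^{(1)}_t,\qquad y^{(3)}_{t+1}=\theta y^{(2)}_t+v'_{t+1}.
\]
The input will withhold further information about $\theta$ until a large noise value arrives. Let $\theta$ be uniform on $[-\frac12,\frac12]$ and independent of the noise. For any input that is a function of the observed outputs, the conditional density of $\theta$ given $y_0,\dots,y_t$ is proportional on this interval to
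\[
\exp\Big(-\frac12\sum_{l<t}\big(y^{(3)}_{l+1}-\theta y_l^{(2)}\big)^2\Big).
\]
Let $d_t<\infty$ be the maximum of this conditional density. It is a function of the observations. Put $T_0=-1$ and
\[
T_k=\min\{t\ge T_{k-1}+2:\ v_t^2\ge64^kd_t^2a_{t+2}\},\qquad k\ge1 .
\]
Set $u_t=1$ at the times $T_1,T_2,\dots$, and $u_t=0$ otherwise.

The coordinate $y_l^{(2)}$ vanishes unless $l-1$ is one of these times. Hence the conditional density does not change for $T_{k-1}+2\le t\le T_k+1$. Since $\limsup_tv_t^2/a_{t+2}=\infty$, induction shows that every $T_k$ is a.s.\ finite.

The third coordinate of $\psi_{T_k+1}$ is $\theta v_{T_k}/2-\hat y^{(3)}_{T_k+2}$. Given the observations up to time $T_k+1$, the event $\|\psi_{T_k+1}\|^2\le4^ka_{T_k+2}$ confines $\theta$ to an interval of length
\[
\frac{2^{k+2}\sqrt{a_{T_k+2}}}{|v_{T_k}|}\le\frac{4^{1-k}}{d_{T_k}} .
\]
Its probability is therefore at most $4^{1-k}$. By the Borel--Cantelli lemma, almost surely $R_{T_k+2}>4^ka_{T_k+2}$ for all large $k$. Fubini's theorem gives the claim for almost every fixed $\theta$.
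\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
If the series converges, apply Example \ref{ex1} and Theorem \ref{t2}(ii). If it diverges, choose $1\le c_t\to\infty$ so slowly that $\sum_t(c_ta_{t+2})^{-\eta/2}=\infty$. Let the $v_t$ be independent and symmetric, with $v_t^2=c_ta_{t+2}$ with probability $(c_ta_{t+2})^{-\eta/2}$, and $v_t=0$ otherwise. Then $\E|v_t|^\eta=1$. The second Borel--Cantelli lemma gives $\limsup_tv_t^2/a_{t+2}=\infty$, so Theorem \ref{t3}(b) applies.

For the last claim, $\E e^{cv_1^2}=\infty$ implies $\sum_t\mathbb P(v_t^2>c^{-1}\log(t+3))=\infty$. This holds for every $c>0$, so Theorem \ref{t3}(b) applies with $a_t=\log(t+1)$.
\end{proof}

\section{CONCLUSIONS}

We have found the optimal worst-case almost sure regret for online prediction of Lipschitz parameterized systems without excitation. It consists of the classical term $p\sigma^2\log T$ and a remainder of smaller order than $\log T$ plus the squared noise peak. Convexity and bounded outputs are not needed. The results are asymptotic and concern a new predictor. They do not sharpen the analysis of the Newton recursion in \cite{zz} or its bound on the parameter error, and no simulations are reported. It remains open whether, under \eqref{conv}, the same regret can be attained at a cost per step that is polynomial in $p$.

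\section*{APPENDIX}

\begin{lemma}[Standard martingale facts]\label{l4}
Let $\{\xi_t\}$ be adapted and let $V_T=\sum_{t<T}\|\xi_t\|^2$.
\begin{enumerate}
\item[(a)] (\cite{hh}) If $A_t\in\F_t$ and $\sum_t\mathbb P(A_{t+1}\mid\F_t)<\infty$ a.s., then a.s.\ only finitely many $A_t$ occur.
\item[(b)] (\cite{lw}) Under Assumption \ref{a2}, $\sum_{t<T}\langle\xi_t,w_{t+1}\rangle=o(V_T)+O(1)$ a.s.
\item[(c)] If $\xi_t$ is scalar, $w_{t+1}$ is $N(0,\sigma^2)$ and independent of $\F_t$, and $V_T\to\infty$ a.s., then $(\sum_{t<T}\xi_tw_{t+1})^2=O(V_T\log\log V_T)$ a.s.
\end{enumerate}
\end{lemma}

Part (c) is the law of the iterated logarithm, since the sums can be represented as a Brownian motion evaluated at the times $\sigma^2V_T$.

\begin{proof}[Verification of Examples \ref{ex1} and \ref{ex2}]
In Example \ref{ex1}, take
\[
H_t=L_t=1+2D\sqrt p\,\max_{\theta\in\Theta}\|\nabla_\theta h(\theta,x_t,u_t)\| .
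\]
Assumption \ref{a3} follows from the mean value inequality. The Lipschitz conditions and the bound on $\epsilon_t$ give $L_t=O(1+\|x_t\|)$. Iterating $|x_{t+1}|\le\rho|x_t|+|w_{t+1}|$ gives $\max_{t\le T}\|x_t\|=O(1+\bar w_T)$, so Assumption \ref{a4} holds.

In Example \ref{ex2}, take $H_t=1+2\sup\|h\|$ and $L_t=H_t+2D\sqrt p\,c_1(1+\|x_t\|+\|u_t\|)$. Assumption \ref{a4} follows from $\|x_{t+1}\|\le\sup\|h\|+\|w_{t+1}\|$.
\end{proof}

\begin{proof}[Verification of Example \ref{ex3}]
Let $U_t=(|y^\circ_{t+1}|+c_1(1+\|x_t\|))/c_2$. Then
\[
h(\theta,x_t,-U_t)\le y^\circ_{t+1}\le h(\theta,x_t,U_t),\qquad\theta\in\Theta .
\]
Take $H_t=L_t=1+2D\sqrt p\,c_1(1+\|x_t\|+U_t)$. These numbers satisfy Assumption \ref{a3} for every input $u\in[-U_t,U_t]$, and do not depend on $u$. The sum $\sum_iW_t(i)b_t(i,y^\circ_{t+1})$ is therefore a continuous function of $u$. It is nonpositive at $-U_t$ and nonnegative at $U_t$. Let $u_t$ be its least zero in this interval. Then $\hat y_{t+1}=y^\circ_{t+1}$ solves \eqref{bal}.

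The closed loop is $y_{t+1}=y^\circ_{t+1}+\psi_t+w_{t+1}$. Hence $\max_{t\le T}y_t^2=O(1+\bar w_T^2+R_T)$. The minimum-phase condition gives the same bound for $\max_{t<T}u_t^2$. Since $L_t=O(1+\|x_t\|)$, Assumption \ref{a4} follows.
\end{proof}

\end{document}
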